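# Private Near Neighbor Counting: Breaking the Square-Root Barrier at Every Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximate near neighbor counting, a differentially private summary of $n$ points must report how many of them lie within distance $r$ of a query. Points at distance up to $cr$ may be counted or not. In high dimension and for $c$ close to $1$, the best known purely additive error is about $\sqrt n$, which is also achievable for generic counting queries. We show that every $c>1$ allows a polynomial improvement: the error can be made $n^{\frac2\pi\arctan(1/c)+o(1)}$, in any dimension. We also show that every private mechanism has error $n^{1/2-\tilde O(\sqrt{c-1})}$. As $c\to1$, the optimal exponent is therefore $\frac12-(c-1)^{\Theta(1)}$. In two natural special cases we determine the power of $c-1$. The mechanism rests on a polynomial approximation of the step function whose coefficients are small.

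## 1 Introduction

Counting the training examples near a test point is a basic step in nearest neighbor classification and density estimation. When the examples are sensitive, one would like to publish a single differentially private summary from which all such counts can be read. Following Huang and Yi [HY21], we fix $c>1$ and accept any answer between the counts at radii $r$ and $cr$, up to an additive error.

In low dimension this relaxation makes the error polylogarithmic, but the bound of [HY21] grows exponentially with the dimension. Andoni, Indyk, Mahabadi and Narayanan [AIMN23] removed the dependence on the dimension. Their mechanism has additive error $n^{\rho+o(1)}$ with $\rho=4c^2/(c^2+1)^2$, together with a $1+o(1)$ multiplicative error.

The exponent $\rho$ is below $1/2$ only when $c>1+\sqrt2$. For smaller $c$, it is better to reduce the dimension and run private multiplicative weights [HR10], which gives error $\tilde O(\sqrt n)$ for arbitrary counting queries. So the known bounds gain nothing from Euclidean geometry when the approximation is fine. This leaves the following question open: *can the error be polynomially smaller than $\sqrt n$ for every $c>1$, and by how much?*

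Our approach comes from the theory of adversarial training. To fit separated data robustly, Zhang, Plevrakis, Du, Li, Song and Arora [ZPD+20] use the function $\sum_i y_i\,q(\langle x_i,x\rangle)$, where the polynomial $q$ approximates a step. They observe that the complexity of this function is governed by the coefficients of $q$ and not by the dimension. When all labels equal $1$, the same function is an approximate near neighbor count, and the coefficients of $q$ govern the noise needed to release it.

**Our contributions:** Write $\eta=c-1$. We prove the following.

- For every $c>1$, purely additive error $n^{\theta(c)+o(1)}$ is achievable in every dimension, where $\theta(c)=\frac2\pi\arctan\frac1c<\frac12$. Near $c=1$ we have $\theta(c)=\frac12-\frac\eta\pi+O(\eta^2)$.
- For small $\eta$, every private mechanism has error at least $n^{1/2-O(\sqrt\eta\log(1/\eta))}$, already in dimension $O_c(\log n)$.
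- Each of the two rates is sharp, up to the logarithm, in a natural setting. The optimal exponent is $\frac12-\tilde\Theta(\sqrt\eta)$ for queries with no data point closer than $r/c$. It is $\frac12-\tilde\Theta(\eta)$ for mechanisms that estimate a fixed radial soft count on a domain of polynomial size.

For the unrestricted problem, we do not close the gap between $\eta$ and $\sqrt\eta$.

**Paper structure.** Section 2 discusses earlier work, and Section 3 sets up the problem and the algorithm. Section 4 states the results and Section 5 outlines their proofs. Section 6 constructs the step polynomials and proves the upper bounds. The remaining proofs are in the appendix.

## 2 Related Works

**Private range counting.** Muthukrishnan and Nikolov [MN12] related the error of exact range counting to discrepancy. The approximate problem was studied in [HY21, AIMN23]. Aumüller, Boninsegna and Silvestri [ABS25] gave a simpler structure that matches the guarantee of [AIMN23] and offers further trade-offs. Our exponent is below $\rho$ for all $1<c\le6$. For example, it is $0.39$ against $0.89$ at $c=\sqrt2$, and $0.30$ against $0.64$ at $c=2$. Their structures use near-linear space, while ours uses polynomial space. A polynomial lower bound is known for $\ell_\infty$ balls [AIMN23]. We know of no published one for the approximate Euclidean problem.

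**General linear queries.** The PREM mechanism [GGK+25] answers polynomially many counting queries on a domain of polynomial size, with relative error $\zeta$ and additive error $\tilde O(1/\zeta)$. After dimension reduction it applies to our problem, so a constant relative error makes the problem easy. As a purely additive guarantee it again gives $\tilde O(\sqrt n)$. Splitting a workload into a structured part and a small remainder is a known strategy [BBNS19, ENU20], as is adding Gaussian noise in a feature space [HRW13].

**Polynomial approximation.** The step polynomial of [ZPD+20] builds on [FMMS16], and the optimal degree was found in [EY07]. We need to optimize the size of the coefficients instead of the degree, because the constant in that bound becomes our exponent. Polynomial approximation was used earlier to release marginals privately [TUV12, CTUW14].

**Incidences over number fields.** Goh and Hatami [GH26] used number fields of small discriminant to build incidence matrices with constant randomized communication cost and large factorization norm. Adibelli and Tomon [AT26] reached norm $n^{1/2-\tau}$, for any $\tau>0$, with points and hyperplanes. Our hard instance uses this incidence structure, and the qualitative fact that the exponent tends to $1/2$ can be expected from their work and [MN12]. What we add is the rate in terms of $c$, and a mechanism showing that this rate is nearly optimal for such instances. Our attack follows the Fourier approach to reconstruction [DN03, DY08].

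## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm. For a polynomial $q(z)=\sum_jq_jz^j$ we set $\|q\|_1=\sum_j|q_j|$, which is a submultiplicative norm. We scale so that $r=1$, and we assume that $n$ exceeds a large absolute constant. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$.

### 3.2 Privacy and counting error

A dataset is a tuple $X=(x_1,\dots,x_n)$ of points in $\mathbb R^d$. A mechanism $\mathcal M$ maps $X$ to a random function $A:\mathbb R^d\to\mathbb R$. It is $(\epsilon,\delta)$-private if

$$\Pr[\mathcal M(X)\in\mathcal E]\le e^\epsilon\Pr[\mathcal M(X')\in\mathcal E]+\delta$$

for all events $\mathcal E$ and all datasets $X,X'$ that differ in one entry. Let $n_X(y,s)=|\{i:\|x_i-y\|\le s\}|$.

**Definition 3.1 (Counting error).** A mechanism has *$c$-error* $E$ if, for every $X$ and $y$, with probability at least $2/3$,

$$n_X(y,1)-E\le A(y)\le n_X(y,c)+E .$$

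A query $y$ is *shallow* for $X$ if $\|x_i-y\|\ge1/c$ for all $i$. A mechanism has *shallow $c$-error* $E$ if the guarantee holds whenever $y$ is shallow for $X$. Privacy is always required on all datasets.

Shallow queries arise when the radius is close to the nearest neighbor distance.

**Definition 3.2 (Window).** A *window* is a function $\varphi:[0,\infty)\to\mathbb R$ that equals $1$ on $[0,1]$ and $0$ on $(c,\infty)$. Its *window count* at $y$ is $\sum_i\varphi(\|x_i-y\|)$.

If $\varphi$ takes values in $[0,1]$, its window count is a valid answer with zero error.

### 3.3 Two standard mechanisms

We use basic composition and the following two results.

- **Gaussian mechanism** [DR14]. Suppose a vector statistic changes by at most $S$ in norm when one entry of the dataset changes. For $\epsilon<1$, adding independent $\mathcal N(0,2S^2\ln(1.25/\delta)/\epsilon^2)$ noise to each coordinate is $(\epsilon,\delta)$-private.
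- **Private multiplicative weights** [HR10]. Let $U$ be a finite set and $\mathcal Q$ a finite family of functions $U\to[-1,1]$. There is an $(\epsilon,\delta)$-private mechanism on $U^n$ that, with probability $1-n^{-3}$, estimates all sums $\sum_if(u_i)$, $f\in\mathcal Q$, within $\sqrt{n/\epsilon}\cdot\mathrm{polylog}(n|U||\mathcal Q|/\delta)$. It runs in time $\mathrm{poly}(n,|U|,|\mathcal Q|)$.

### 3.4 Counting algorithm

**Definition 3.3 (Step polynomial).** Let $-1<\beta<\alpha\le\alpha'\le1$ and $\xi>0$. A real polynomial $q$ is a *$\xi$-step* for $(\beta,\alpha,\alpha')$ if

1. $-\xi\le q\le1+\xi$ on $[-1,\alpha']$;
2. $q\le\xi$ on $[-1,\beta]$;
3. $q\ge1-\xi$ on $[\alpha,\alpha']$.

Its *rounding* $g:[-1,\alpha']\to[0,1]$ equals $0$ on $[-1,\beta]$, equals $1$ on $[\alpha,\alpha']$, and equals $\min\{1,\max\{0,q\}\}$ in between. Its *remainder* $h:[-1,1]\to[-1,1]$ equals $(g-q)/\xi$ on $[-1,\alpha']$ and $0$ elsewhere.

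> **Algorithm 1: Private counting**
>
> **Require:** a dataset $X$, a finite set $U$ of unit vectors, a map $\Phi$ into $U$ chosen independently of $X$, and a $\xi$-step $q$.
>
> 1. Set $u_i=\Phi(x_i)$ for all $i$.
> 2. With the Gaussian mechanism, release estimates $B_1(v)$ of $\sum_iq(\langle u_i,v\rangle)$ for all $v\in U$.
> 3. With private multiplicative weights, release estimates $B_2(v)$ of $\sum_ih(\langle u_i,v\rangle)$ for all $v\in U$.
>
> **Output:** $A(y)=B_1(\Phi(y))+\xi B_2(\Phi(y))$.

## 4 Main Result

Recall that $\eta=c-1$ and $\theta(c)=\frac2\pi\arctan\frac1c$. In this section $\eta_0,a,C$ are positive absolute constants.

**Theorem 4.1.**

(a) *For all $c>1$ and $\tau>0$, and in every dimension, there is an $(\epsilon,\delta)$-private mechanism with $c$-error*

$$O_{c,\tau}\!\left(\epsilon^{-1}\,n^{\theta(c)+\tau}\,\mathrm{polylog}(1/\delta)\right).$$

*Each query fails with probability at most $2n^{-2}$.*

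(b) *Let $\eta\le\eta_0$ and $n\ge n_0(c)$. In some dimension $d=O_c(\log n)$, every $(1,1/n)$-private mechanism has $c$-error at least*

$$n^{1/2-C\sqrt\eta\log(1/\eta)} .$$

The next two theorems identify a setting in which each of these rates is the right one.

**Theorem 4.2.** *Let $\eta\le\eta_0$. In every dimension there is an $(\epsilon,\delta)$-private mechanism with shallow $c$-error*

$$O_c\!\left(\epsilon^{-1}n^{1/2-a\sqrt\eta}\,\mathrm{polylog}(n/\delta)\right).$$

*The lower bound of Theorem 4.1(b) also holds for shallow $c$-error.*

**Theorem 4.3.** *Suppose that data and queries lie in a known finite set $\mathcal X\subset\mathbb R^d$, and that each answer must be accurate with probability $2/3$.*

(a) *For all $c>1$, $\tau>0$ and $n$, there is a $[0,1]$-valued window whose counts can be released $(\epsilon,\delta)$-privately with error $O_{c,\tau}(\epsilon^{-1}n^{\theta(c)+\tau}\mathrm{polylog}(|\mathcal X|/\delta))$.*

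(b) *Let $\eta\le\eta_0$ and $n\ge n_0(c)$. There is a set $\mathcal X$ with $|\mathcal X|\le n^2$ on which, for every window, every $(1,1/n)$-private mechanism for its counts has error at least $n^{1/2-C\eta\log(1/\eta)}$.*

## 5 Proof Overview

### From step polynomials to private counts

The function $q(\langle u,v\rangle)$ is an inner product of two feature vectors of norm $\sqrt{\|q\|_1}$. Its sum over the data can therefore be released with noise of order $\|q\|_1$. Stopping here would leave a bias of up to $\xi n$. But the bias is $\xi$ times a bounded linear query, so it can be estimated within about $\xi\sqrt n$. This second step brings the exponent below $1/2$ for every $c$.

**Theorem 5.1.** *Steps 2 and 3 of Algorithm 1 can be implemented so that the algorithm is $(\epsilon,\delta)$-private and the following holds with probability $1-n^{-2}$. For all $v\in U$ with $\max_i\langle u_i,v\rangle\le\alpha'$,*

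$$\Big|B_1(v)+\xi B_2(v)-\sum_ig(\langle u_i,v\rangle)\Big|\le\frac{\|q\|_1+\xi\sqrt n}{\epsilon}\,\mathrm{polylog}\frac{n|U|}{\delta}.$$

The proof is in Appendix A.1. It remains to balance $\|q\|_1$ against $\xi\sqrt n$, which we do in Section 6.

### Lower bounds through reconstruction

Both lower bounds combine a small number of counts into a Fourier-like measurement of the dataset.

Let $P$ be a family of $N\le n$ points, and let $\bot$ be one more point. For $S\subseteq P$, the dataset $X_S$ has one slot for each $x\in P$. That slot holds $x$ if $x\in S$ and $\bot$ otherwise. The remaining $n-N$ slots hold $\bot$. Let $Y$ be a finite set of queries, each with a function $f_y:P\to\mathbb R$.

**Theorem 5.2.** *There is an absolute constant $C_0$ for which the following holds. Let $H\ge2$, $N\ge H^{C_0}$ and $\delta\le1/(C_0\log H)$. Suppose that a finitely supported random function $\psi:P\to\{z\in\mathbb C:|z|=1\}$ has two properties.*

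1. *Every value of $\psi$ can be written as $\sum_ya_yf_y$, with at most $H$ nonzero coefficients and $\sum_y|a_y|\le H$.*
2. *For all $w\in\mathbb C^P$, we have $\mathbb E\,\big|\sum_xw(x)\psi(x)\big|^2\ge\|w\|^2/H$.*

*Suppose that a $(1,\delta)$-private mechanism, given $X_S$, estimates $\sum_{x\in S}f_y(x)$ within $E$ with probability $2/3$, for every $S\subseteq P$ and $y\in Y$. Then $E\ge\sqrt N/H^{C_0}$.*

The proof is in Appendix A.2.

### Hard instances

For Theorem 4.1(b), no point may lie at a distance between $1$ and $c$ from a query, since the mechanism could treat such a point as it likes. Algebraic integers provide this gap. A nonzero algebraic integer has norm at least $1$ in absolute value, so a point that misses a hyperplane misses it by a definite amount.

In $m$ variables the gap has order $m^{-2}$, while $H=N^{O(\log m/m)}$. Taking $m\approx\eta^{-1/2}$ gives the bound (Appendix A.3). For window counts no gap is needed, and the Boolean cube suffices (Appendix A.4).

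## 6 Proof of the Upper Bounds

### 6.1 Approximating the step with small coefficients

Let $u(z)=(1-z)/(1+z)$.

**Lemma 6.1.** *Let $-1<\beta<\alpha<1$ and $s=\sqrt{u(\beta)/u(\alpha)}$. There is a $\xi$-step $q$ for $(\beta,\alpha,1)$, of degree $O_{\alpha,\beta}(n)$, such that*

$$\|q\|_1+\xi\sqrt n=O_{\alpha,\beta}\big(n^{\theta(s)}\log n\big).$$

*Proof.* Constants in this proof depend on $\alpha$ and $\beta$. We build a nonnegative peak that is concentrated between the thresholds, and integrate it. Put $t=\ln n/(2\pi)\ge1$, so that $e^{\pi t}=\sqrt n$.

*Symmetric thresholds.* Let

$$w(z)=u\Big(u(z)\big/\sqrt{u(\alpha)u(\beta)}\Big).$$

The map $u$ exchanges the unit disk and the right half-plane, so $w$ is an automorphism of the disk. It is increasing on $[-1,1]$ and fixes $\pm1$. Moreover $w(\alpha)=b$ and $w(\beta)=-b$, where $b=(s-1)/(s+1)$.

*A Chebyshev function of imaginary degree.* We have $\operatorname{Re}\cos\vartheta=\cos(\operatorname{Re}\vartheta)\cosh(\operatorname{Im}\vartheta)$. Hence the cosine maps the strip $|\operatorname{Re}\vartheta|<\pi/2$ onto the right half-plane, and it identifies only $\vartheta$ with $-\vartheta$. Since $\cosh(t\vartheta)$ is even, the formula

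$$T(\cos\vartheta)=\cosh(t\vartheta)$$

defines a holomorphic function $T$ on the right half-plane. It satisfies $|T|\le e^{\pi t/2}$ and is real on $(0,\infty)$. On $[1,\infty)$ we have $|T|\le1$, because there $\vartheta$ is imaginary.

*The peak.* For $|w|<1$, define

$$\zeta(w)=\frac{1-b^2}{1+b^2}\cdot\frac{1+w^2}{1-w^2},\qquad F(w)=T(\zeta(w))^2 .$$

The map $\zeta$ sends the disk into the right half-plane. So $F$ is holomorphic, $|F|\le\sqrt n$ on the disk, and $F\ge0$ on $(-1,1)$. For real $w$ with $|w|\ge b$ we have $\zeta(w)\ge1$, and hence $F(w)\le1$.

At the center, $\zeta(0)=2s/(s^2+1)=\cos\phi$, where

$$\phi=\frac\pi2-2\arctan\frac1s,\qquad\text{so that}\qquad\frac12-\frac\phi\pi=\theta(s).$$

The function $\arccos\zeta(w)$ is smooth on $[-b/2,b/2]$, so it is at least $\phi-O(|w|)$ there. Thus $F=\Omega(e^{2t\phi})$ on the interval $|w|\le b/(2t)$, and

$$Z:=\int_{-1}^1F(w)\,dw=\Omega\big(n^{\phi/\pi}/\log n\big).$$

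*The step.* Let $Q(z)=Z^{-1}\int_{-1}^{w(z)}F$. This function is holomorphic in the disk. On $[-1,1]$ it increases from $0$ to $1$, with $Q(\beta)\le1/Z$ and $Q(\alpha)\ge1-1/Z$. Since $w'$ is bounded, we have $|Q'|\le\Lambda$ on the disk for some $\Lambda=O(\sqrt n/Z)$.

Write $Q=\sum_jQ_jz^j$. Parseval's identity gives $\sum_jj^2Q_j^2\le\Lambda^2$. By the Cauchy–Schwarz inequality,

$$\sum_{j\ge0}|Q_j|\le1+2\Lambda,\qquad\sum_{j>J}|Q_j|\le\Lambda/\sqrt J .$$

Let $q$ be the truncation of $Q$ at degree $J=\lceil\Lambda^2Z^2\rceil=O(n)$. Then $|q-Q|\le1/Z$ on $[-1,1]$, so $q$ is a $\xi$-step with $\xi=2/Z$. Both $\|q\|_1$ and $\xi\sqrt n$ are $O(n^{1/2-\phi/\pi}\log n)$. ∎

### 6.2 A cheaper step for shallow queries

For a shallow query, the polynomial may grow freely just above the upper threshold. This lets us use the fast growth of a Chebyshev polynomial at the end of its interval.

**Lemma 6.2.** *There is an absolute constant $a\in(0,1/4)$ for which the following holds. Let $0<\eta\le1/10$ and $0<\beta<\alpha\le\alpha'\le1$, with $\alpha-\beta\ge\eta/2$ and $\alpha'-\beta\le5\eta$. Then there is a $\xi$-step $q$ for $(\beta,\alpha,\alpha')$ with $\|q\|_1\le n^{1/4}$ and $\xi\le2n^{-a\sqrt\eta}$.*

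*Proof.* Let $\ell(z)=1+2(z-\beta)/(1+\beta)$. It maps $[-1,\beta]$ onto $[-1,1]$, and maps $[\alpha,\alpha']$ into $[1+\eta/2,\,1+10\eta]$.

Let $T_k$ be the Chebyshev polynomial of degree $k=\lceil\eta^{-1/2}\rceil\le2\eta^{-1/2}$. For $x\ge0$,

$$1+k^2x\le T_k(1+x)\le e^{k\sqrt{2x}} .$$

Therefore $p(z)=\frac12\big(1+e^{-9}T_k(\ell(z))\big)$ takes values in $[0,1]$ on $[-1,\alpha']$. It is at most $\frac12+\frac12e^{-9}$ on $[-1,\beta]$, and at least $\frac12+\frac34e^{-9}$ on $[\alpha,\alpha']$.

Put $L=\lfloor\ln n/(4k\ln10)\rfloor$ and

$$q=\sum_{j\ge(\frac12+\frac58e^{-9})L}\binom Lj\,p^j(1-p)^{L-j}.$$

By Hoeffding's inequality, $q$ is a $\xi$-step with $\xi=\exp(-e^{-18}L/32)$. This is at most $2n^{-a\sqrt\eta}$ for a suitable absolute constant $a$.

The Chebyshev recurrence gives $\|T_k\|_1\le3^k$, and $\|\ell\|_1\le3$. Hence $\|p\|_1+\|1-p\|_1\le1+9^k\le10^k$, and $\|q\|_1\le10^{kL}\le n^{1/4}$. ∎

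### 6.3 Removing the dimension

We use random Fourier features [RR07] with rounded phases.

**Lemma 6.3.** *Let $\lambda>0$ and $\kappa\in(0,1)$. There are a set $U$ of $n^{O_\kappa(1)}$ unit vectors and a random map $\Phi:\mathbb R^d\to U$ such that, for all $x$ and $y$, with probability at least $1-n^{-3}$,*

$$\big|\langle\Phi(x),\Phi(y)\rangle-e^{-\lambda\|x-y\|^2}\big|\le\kappa .$$

*Proof.* Let $k=\lceil8\kappa^{-2}\ln(2n^3)\rceil$ and $J=\lceil4\pi/\kappa\rceil$. Draw independent vectors $\gamma_1,\dots,\gamma_k\sim\mathcal N(0,2\lambda I_d)$. Let $\vartheta_j(x)$ be the multiple of $2\pi/J$ nearest to $\langle\gamma_j,x\rangle$, and set

$$\Phi(x)=k^{-1/2}\big(\cos\vartheta_j(x),\sin\vartheta_j(x)\big)_{j\le k}.$$

This map takes values in a fixed set of $J^k$ unit vectors. Rounding changes the inner product by at most $2\pi/J\le\kappa/2$.

Without rounding, the inner product is the average of the variables $\cos\langle\gamma_j,x-y\rangle$, whose mean is $e^{-\lambda\|x-y\|^2}$. By Hoeffding's inequality, it deviates by more than $\kappa/2$ with probability at most $2e^{-k\kappa^2/8}\le n^{-3}$. ∎

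### 6.4 Putting the pieces together

**Proof of Theorem 4.1(a).** Set $\alpha=e^{-\lambda}-\kappa$, $\beta=e^{-\lambda c^2}+\kappa$ and $\alpha'=1$. Since $u(e^{-x})=\tanh(x/2)$, the parameter $s$ of Lemma 6.1 tends to $c$ if we first let $\kappa\to0$ and then let $\lambda\to0$. Fix $\lambda$ and $\kappa$ so that $\beta<\alpha$ and $\theta(s)\le\theta(c)+\tau/2$. Run Algorithm 1 with the polynomial of Lemma 6.1 and the map of Lemma 6.3.

Fix a query $y$. With probability $1-n^{-2}$, the estimate of Lemma 6.3 holds for all $n$ pairs $(x_i,y)$. In that case $g(\langle u_i,\Phi(y)\rangle)$ equals $1$ when $\|x_i-y\|\le1$, equals $0$ when $\|x_i-y\|>c$, and lies in $[0,1]$ otherwise. So

$$n_X(y,1)\le\sum_ig(\langle u_i,\Phi(y)\rangle)\le n_X(y,c).$$

Theorem 5.1 now gives the claim, since $\log|U|=O_{c,\tau}(\log n)$. ∎

**Proof of the upper bound in Theorem 4.2.** Take $\eta_0\le1/10$, $\lambda=1$, $\kappa=\eta/100$, and

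$$\beta=e^{-c^2}+\kappa,\qquad\alpha=e^{-1}-\kappa,\qquad\alpha'=e^{-1/c^2}+\kappa .$$

Then $\alpha-\beta\ge e^{-c^2}(c^2-1)-2\kappa\ge\eta/2$, and $\alpha'-\beta\le c^2-c^{-2}\le5\eta$. So Lemma 6.2 applies. If $y$ is shallow, then on the event used above, all inner products $\langle u_i,\Phi(y)\rangle$ are at most $\alpha'$. The rest of the argument is unchanged. ∎

**Proof of Theorem 4.3(a).** The Gaussian kernel is positive semidefinite with unit diagonal. Hence there are unit vectors $\Phi(x)$, $x\in\mathcal X$, with $\langle\Phi(x),\Phi(y)\rangle=e^{-\lambda\|x-y\|^2}$ exactly.

Apply Lemma 6.1 with $\alpha=e^{-\lambda}$ and $\beta=e^{-\lambda c^2}$, where $\lambda$ is so small that $\theta(s)\le\theta(c)+\tau/2$. By Theorem 5.1, Algorithm 1 estimates the counts of the window $\varphi(x)=g(e^{-\lambda x^2})$ with the stated error. ∎

## 7 Conclusion and discussion

Any fixed slack in the radius reduces the additive error of private Euclidean counting polynomially below $\sqrt n$, in every dimension. As the slack $\eta$ shrinks, the saving in the exponent lies between order $\eta$ and order $\sqrt\eta\log(1/\eta)$.

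Closing this gap is the main remaining question, and Theorems 4.2 and 4.3 restrict how it can be done. A substantially better mechanism cannot work by estimating a fixed radial window count. A substantially stronger lower bound must use queries with data well inside the ball. We make no claim that $\theta(c)$ is optimal for large $c$. It would also be useful to obtain our exponent with near-linear space.

## A Appendix

### A.1 Proof of Theorem 5.1

Give each of Steps 2 and 3 the privacy budget $(\epsilon/2,\delta/2)$. Let $M=\|q\|_1$, and define

$$\Psi(u)=\bigoplus_j\sqrt{|q_j|}\,u^{\otimes j},\qquad\Psi'(v)=\bigoplus_j\operatorname{sgn}(q_j)\sqrt{|q_j|}\,v^{\otimes j}.$$

On unit vectors both maps have norm $\sqrt M$, and $\langle\Psi(u),\Psi'(v)\rangle=q(\langle u,v\rangle)$.

The statistic $\sum_i\Psi(u_i)$ changes by at most $2\sqrt M$ when one entry changes. Apply the Gaussian mechanism to it, and let $B_1(v)$ be the inner product of the result with $\Psi'(v)$. The error of $B_1(v)$ is a centered Gaussian with standard deviation $O(M\sqrt{\log(1/\delta)}/\epsilon)$. A union bound over $U$ costs a factor $O(\sqrt{\log(n|U|)})$ for failure probability $n^{-3}$. These errors can be sampled directly from their $|U|\times|U|$ covariance matrix, so the tensors need not be formed.

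Step 3 involves $|U|$ queries with values in $[-1,1]$. With probability $1-n^{-3}$, all its errors are at most $\sqrt{n/\epsilon}\cdot\mathrm{polylog}(n|U|/\delta)$.

Since $g=q+\xi h$ on $[-1,\alpha']$, the accuracy claim follows. Privacy follows by composition, for each fixed $\Phi$. ∎

### A.2 Proof of Theorem 5.2

Let $\nu=(1024H)^{-2}$. Let $k$ be the least odd integer with $k\ge18\ln(H/\nu)$, and put $p=e^{-k}/2$ and $V=p(1-p)N$. Then $k=O(\log H)$ and $p\ge H^{-O(1)}$.

Suppose that $E<\sqrt N/H^{C_0}$. If $C_0$ is large enough, then

$$k\delta\le\tfrac12,\qquad V\ge1,\qquad2H^3E^2\le pN/64 .$$

We derive a contradiction.

*Amplification.* Run the mechanism $k$ times independently, and take the median answer $\hat A(y)$ to each query. The result is $(k,k\delta)$-private. By Hoeffding's inequality, each median has error larger than $E$ with probability at most $e^{-k/18}\le\nu/H$.

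*Measurements.* Let $S$ contain each $x\in P$ independently with probability $p$, and let $s_x$ indicate whether $x\in S$. For each value $\psi=\sum_ya_yf_y$, define

$$W(\psi)=\sum_x(s_x-p)\psi(x),\qquad\hat W(\psi)=\sum_ya_y\hat A(y)-p\sum_x\psi(x).$$

By property 1, $|\hat W(\psi)-W(\psi)|\le HE$ with probability at least $1-\nu$. Expanding the fourth power gives $\mathbb E|W(\psi)|^4\le V+3V^2\le4V^2$.

Let $\Pi$ be the projection of $\mathbb C$ onto the disk about $0$ of radius $R$, where $R^2=V/\sqrt\nu$. The map $\Pi$ is a contraction with range of diameter $2R$. So, for each fixed $\psi$,

$$\mathbb E|\Pi\hat W-\Pi W|^2\le H^2E^2+4R^2\nu,\qquad\mathbb E|\Pi W-W|^2\le\frac{\mathbb E|W|^4}{R^2}\le4\sqrt\nu\,V .$$

Together these give

$$\mathbb E|\Pi\hat W-W|^2\le2H^2E^2+16\sqrt\nu\,V .$$

*Reconstruction.* Consider the linear map that sends $w\in\mathbb C^P$ to the function $\psi\mapsto\sum_xw(x)\psi(x)$, in the $L^2$ space of the law of $\psi$. By property 2, it has a left inverse $\Gamma$ of norm at most $\sqrt H$.

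Let $\hat s=p\mathbf 1+\Gamma(\Pi\hat W)$, which is a function of the released answers. Since $s=p\mathbf 1+\Gamma(W)$,

$$\mathbb E\|\hat s-s\|^2\le2H^3E^2+16H\sqrt\nu\,V\le pN/32 .$$

So some $x\in P$ has $\mathbb E|\hat s_x-s_x|^2\le p/32$. Let $\mathcal E$ be the event $\operatorname{Re}\hat s_x\ge1/2$. By Markov's inequality, its indicator differs from $s_x$ with probability at most $p/8$. Hence

$$\Pr[\mathcal E\mid s_x=1]\ge\tfrac78,\qquad\Pr[\mathcal E\mid s_x=0]\le\tfrac p4 .$$

Changing $s_x$ changes one entry of $X_S$, and the other indicators are independent of $s_x$. Privacy therefore gives $\frac78\le e^k\cdot\frac p4+k\delta\le\frac58$, a contradiction. ∎

### A.3 Proof of the lower bounds in Theorems 4.1 and 4.2

We use the following classical result.

**Theorem A.1 ([GS64]).** *There is an absolute constant $\Delta\ge1$ such that, for every power of two $D$, some totally real number field of degree $D$ has discriminant at most $\Delta^D$.*

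Such fields are found inside the infinite Hilbert 2-class field tower of a suitable real quadratic field.

Fix one of these fields, with ring of integers $\mathcal O$ and real embeddings $\sigma_1,\dots,\sigma_D$. Let $\mathcal O_R$ be the set of $x\in\mathcal O$ with $\max_j|\sigma_j(x)|\le R$.

**Claim A.2.** *Every nonzero $x\in\mathcal O$ satisfies $\frac1D\sum_j\sigma_j(x)^2\ge1$. Moreover, $(R/\sqrt\Delta)^D\le|\mathcal O_R|\le(2R+1)^D$.*

*Proof.* The product $\prod_j\sigma_j(x)$ is a nonzero integer, so the first statement follows from the AM–GM inequality.

The embeddings map $\mathcal O$ to a lattice in $\mathbb R^D$ of covolume at most $\Delta^{D/2}$. By the first statement, distinct lattice points are at $\ell_\infty$ distance at least $1$. A volume comparison gives the upper bound.

By averaging, some translate of a cube of side $R$ contains at least $R^D/\Delta^{D/2}$ lattice points. Subtracting one of these points from all of them gives the lower bound. ∎

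Let $B=16\sqrt\Delta$, so that $|\mathcal O_B|\ge16^D\ge4\cdot4^D$. Choose $\mathcal A\subset\mathcal O_B$ with $|\mathcal A|=2^D$. For an integer $m\ge1$, let

$$P=\mathcal A^m,\qquad Y=(\mathcal O_B)^m\times\mathcal O_{mB^2},\qquad f_{(y,b)}(x)=\mathbf 1\{x\cdot y=b\}.$$

**Claim A.3.** *Properties 1 and 2 of Theorem 5.2 hold with $H=\max\{2^m,(2mB^2+1)^D\}$.*

*Proof.* For a character $\chi$ of the additive group $\mathcal O\cong\mathbb Z^D$, define a Hermitian matrix indexed by $\mathcal A$:

$$G(x,x')=\frac1{|\mathcal O_B|}\sum_{v\in\mathcal O_B}\chi\big((x-x')v\big).$$

Its diagonal entries equal $1$. If $x\ne x'$, the elements $(x-x')v$ are distinct. So for a uniformly random character, $\mathbb E|G(x,x')|^2=1/|\mathcal O_B|$. It follows that $\mathbb E\|G-I\|_F^2\le4^D/|\mathcal O_B|\le1/4$. We may therefore fix $\chi$ with $G\succeq I/2$.

Let $\psi(x)=\chi(x\cdot y)$, where $y$ is uniform in $(\mathcal O_B)^m$. The matrix with entries $\mathbb E[\psi(x)\overline{\psi(x')}]$ equals $G^{\otimes m}\succeq2^{-m}I$. This gives property 2.

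Since $x\cdot y$ always lies in $\mathcal O_{mB^2}$, we have $\psi=\sum_b\chi(b)f_{(y,b)}$. By Claim A.2 this sum has at most $(2mB^2+1)^D$ terms, which gives property 1. ∎

**Claim A.4.** *Let $R=2mB^2$. The sets $P$ and $Y$ can be placed in dimension $D(m+1)^2+2$ so that $x$ and $(y,b)$ are at distance exactly $1$ if $x\cdot y=b$, and at distance at least $\sqrt{1+R^{-2}}$ otherwise.*

*Proof.* Apply each $\sigma_j$ coordinatewise, and set

$$x_j=\big(\sigma_j(x),\ \sqrt m\,B\big),\qquad y_j=\Big(\sigma_j(y),\ -\frac{\sigma_j(b)}{\sqrt m\,B}\Big).$$

Both vectors have squared norm at most $R$, and $\langle x_j,y_j\rangle=\sigma_j(x\cdot y-b)$. So the vectors

$$\frac1{R\sqrt D}\bigoplus_jx_j\otimes x_j\qquad\text{and}\qquad-\frac1{R\sqrt D}\bigoplus_jy_j\otimes y_j$$

have norm at most $1$. Extend them to unit vectors, using one new coordinate for the points and a different one for the queries. Then divide them by $\sqrt2$. The squared distance between the resulting vectors is

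$$1+\frac1{R^2D}\sum_j\sigma_j(x\cdot y-b)^2,$$

and Claim A.2 completes the proof. ∎

*Choice of parameters.* Let $m_0=\lfloor1/(4B^2\sqrt\eta)\rfloor$, which is large when $\eta_0$ is small. For large $n$, let $D$ be the least power of two with $D\ge(\log_2n)/m_0$. Let $m=\lfloor(\log_2n)/D\rfloor$, so that $1\le m\le m_0$.

Since $D<2(\log_2n)/m_0$, the number of points $N=2^{Dm}$ satisfies

$$n^{1-2/m_0}\le N\le n .$$

For $n\ge n_0(c)$ we also have

$$H\le n^{O(\log m_0/m_0)}=n^{O(\sqrt\eta\log(1/\eta))},$$

with absolute implied constants. The dimension in Claim A.4 is $O_c(\log n)$.

Our choice of $m_0$ gives $R^{-2}\ge4\eta>c^2-1$. Place $\bot$ at distance more than $c$ from all queries. Then every entry of every dataset $X_S$ is at distance exactly $1$, or more than $c$, from every query.

Consequently, all queries are shallow, and the counts at radii $1$ and $c$ both equal $\sum_{x\in S}f_{(y,b)}(x)$. For small $\eta_0$ and large $n$, we have $N\ge H^{C_0}$ and $1/n\le1/(C_0\log H)$. Theorem 5.2 gives

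$$E\ge\sqrt N/H^{C_0}\ge n^{1/2-C\sqrt\eta\log(1/\eta)} .\qquad∎$$

### A.4 Proof of Theorem 4.3(b)

Let $L=\lfloor\log_2n\rfloor$ and $K=\lfloor(c^2-1)L\rfloor$. For large $n$ we have $1\le K\le3\eta L$.

The points are $(x,0)/\sqrt L$, and the queries are $(y,\sqrt j)/\sqrt L$, where $x,y\in\{0,1\}^L$ and $j\in\{0,\dots,L+K+1\}$. Together with a distant point $\bot$, they form a set $\mathcal X$ of size at most $n^2$.

Fix a window $\varphi$, and let $G(i)=\varphi(\sqrt{i/L})$. If $k(x,y)$ denotes Hamming distance, the query $(y,j)$ gives the point $x$ the weight

$$f_{(y,j)}(x)=G\big(k(x,y)+j\big).$$

The differences $G(i)-G(i+1)$ vanish unless $L\le i\le L+K$, and their sum is $1$. So the polynomial

$$p(z)=\sum_{i=0}^K\big(G(L+i)-G(L+i+1)\big)z^i$$

satisfies $p(1)=1$. Since $0\le k(x,y)\le L$, we also have

$$\sum_{j=0}^{L+K}\big(f_{(y,j)}(x)-f_{(y,j+1)}(x)\big)z^j=z^{L-k(x,y)}\,p(z).\tag{1}$$

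We now find a point $z$ close to the imaginary unit at which $p$ is not too small. Consider the nodes $z_j=\exp\big(\mathrm i(\frac\pi2+\frac{j\eta}K)\big)$ for $0\le j\le K$. They satisfy $|z_j-z_l|\ge2\eta|j-l|/(\pi K)$. Lagrange interpolation at these nodes gives

$$1=p(1)\le\max_j|p(z_j)|\,\Big(\frac{\pi K}\eta\Big)^K\sum_{j=0}^K\frac1{j!\,(K-j)!}\le\max_j|p(z_j)|\,\Big(\frac{2\pi e}\eta\Big)^K .$$

Fix a node $z$ with $|p(z)|\ge(\eta/(2\pi e))^K$. Let $\psi(x)=z^{L-k(x,y)}$, where $y$ is uniform in $\{0,1\}^L$.

By (1), each value of $\psi$ is a combination of at most $L+K+2$ of the functions $f_{(y,j)}$. The absolute values of the coefficients sum to at most $2(L+K+1)(2\pi e/\eta)^K$.

The matrix $\big(z^{L-k(x,y)}\big)_{y,x}$ is the $L$-th tensor power of $\left(\begin{smallmatrix}z&1\\1&z\end{smallmatrix}\right)$. The squared singular values of this $2\times2$ matrix are $|z\pm1|^2\ge2(1-\eta)$. Therefore

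$$\mathbb E\Big|\sum_xw(x)\psi(x)\Big|^2\ge(1-\eta)^L\|w\|^2 .$$

For $n\ge n_0(c)$, both properties of Theorem 5.2 thus hold with $H=n^{O(\eta\log(1/\eta))}$ and $N=2^L>n/2$. For small $\eta_0$ the remaining hypotheses hold as well, and we obtain $E\ge n^{1/2-C\eta\log(1/\eta)}$. ∎
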